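# Ideal formulations of mixed-integer programmes with fixed charges on sets of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford and Souli studied the polytope that arises when capacities and fixed charges are attached to overlapping sets of continuous variables. We determine when the continuous relaxation of the natural formulation already equals this polytope. For arbitrary sets and positive capacities, this happens if and only if (i) intersecting sets have equal capacities and (ii) in each minimally imperfect column submatrix of the incidence matrix, all non-zero rows have the same sum. The continuous part of every vertex is then assembled from single variables, two infinite families of structures and two sporadic ones. When (i) holds and (ii) fails, we show that the inequalities of Letchford and Souli never complete the description.

## 1. Introduction

Exact algorithms for mixed-integer linear programmes depend heavily on the quality of the continuous relaxation. In the best case, the relaxation equals the convex hull of the feasible solutions. The formulation is then called *ideal*, and no cutting planes are needed. Formulations with fixed charges are usually far from ideal, which is why they have attracted much polyhedral work (e.g., [12]).

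Letchford and Souli [8] considered fixed charges on non-empty sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$. Given capacities $u_i>0$, they defined $P$ as the convex hull of the points $(x,y)\in\mathbb R_+^n\times\{0,1\}^m$ with

$$\sum_{j\in S_i}x_j\le u_iy_i\qquad(i=1,\dots,m).\tag{1}$$

They derived valid inequalities for $P$, and found that it becomes much harder to understand when the sets are not nested.

We ask for which sets and capacities the formulation (1) is ideal. With unit capacities, two sufficient conditions follow easily from classical results. One is that the incidence matrix of the sets is perfect. The other is that each variable lies in at most two sets. In the second case $x$ can be fractional at a vertex, so the question is not just one of integrality in set packing.

We give a complete answer in terms of forbidden submatrices. The main step is a classification of the vertices that can occur, in which the antihole on seven nodes and the Fano plane appear as sporadic cases. We also show that, if intersecting sets have equal capacities, then either (1) is ideal or $P$ has a facet of a kind not found in [8].

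Section 2 reviews the literature. Section 3 presents the results, and Section 4 proves the classification. We write $N=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$, and $\chi^S$ denotes the incidence vector of $S$.

## 2. Literature review

We cover fixed charges in Section 2.1, perfect matrices in Section 2.2 and other related work in Section 2.3.

### 2.1. Fixed charges on sets of variables

It is shown in [8] that linear optimisation over $P$ is strongly $\mathcal{NP}$-hard, and the reduction uses unit capacities. The same paper uses sequential lifting to obtain valid inequalities of the form

$$x(U)\le\gamma_0-\sum_{i=1}^m\gamma_i(1-y_i),\tag{2}$$

where $U\subseteq N$. These generalise the simplest of the flow cover inequalities of Padberg et al. [12]. It also considers the *optimality cuts* $y_k\le y_i$, for $S_k\subset S_i$.

### 2.2. Perfect matrices

Let $A$ be the matrix with rows $\chi^{S_1},\dots,\chi^{S_m}$. It is *perfect* if $\{x\ge0:Ax\le\mathbf 1\}$ is integral. The *conflict graph* $G$ has node set $N$, two nodes being adjacent when some $S_i$ contains both. An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is the complement of one.

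By results of Lovász [9], Chvátal [6] and Chudnovsky et al. [5], $A$ is perfect if and only if $G$ has no odd hole or odd antihole and every clique of $G$ lies in some $S_i$.

Call $C\subseteq N$ *critical* if it is a minimal set of columns forming an imperfect matrix. Let $q=|C|$ and $\omega=\max_i|S_i\cap C|$. The critical sets are therefore:

- the minimal cliques that lie in no $S_i$, for which $q\ge3$ and $\omega=q-1$;
- the odd holes, for which $\omega=2$;
- the odd antiholes each of whose cliques lies in some $S_i$, for which $\omega=(q-1)/2$.

Padberg [10,11] proved that, for critical $C$, the point $\chi^C/\omega$ is the unique fractional vertex of $\{x\ge0:Ax\le\mathbf 1\}$ with support in $C$. Moreover, $C$ contains exactly $q$ maximum stable sets. They have size $\alpha=(q-1)/\omega$ and linearly independent incidence vectors.

### 2.3. Other related work

Balinski [1] showed that each vertex of the fractional matching polytope of a graph consists of disjoint edges with value 1 and odd cycles with value $1/2$. Theorem 1 below extends this result.

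Chervet et al. [2] introduced *totally equimodular* matrices, in which the non-zero maximal minors of any independent set of rows agree up to sign. A decomposition theorem for those of full row rank appears in [3]. If $A^{\mathsf T}$ is totally equimodular and $u=\mathbf 1$, then (1) is ideal, by Cramer's rule and Lemma 1 below. This condition, however, does not even cover all perfect matrices.

Two ideas in Section 4 come from earlier work. Lemma 3 is a counting argument in the style of Padberg [10] and Lehman [7]. The parity arguments in Lemma 9 follow the treatment of "major" vertices by Chudnovsky et al. [4], who prove a statement similar to our Claim 3 for shortest odd holes.

## 3. Ideal formulations

Section 3.1 reduces the question to one about $x$ alone, and Section 3.2 introduces terminology. The characterisation is in Section 3.3, and its consequences for cutting planes are in Section 3.4.

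### 3.1. Eliminating the binary variables

Let $Q=\{x\ge0:Ax\le u\}$. We call $x(S_i)$ the *load* of $x$ on row $i$.

**Lemma 1.** *The formulation* (1) *is ideal if and only if every vertex of $Q$ has load $0$ or $u_i$ on each row $i$.*

**Proof.** The relaxation consists of the pairs with $x\in Q$ and $x(S_i)/u_i\le y_i\le1$ for all $i$. At a vertex, each $y_i$ equals one of its two bounds. For any fixed choice of bounds, the resulting face is affinely isomorphic to $Q$. The vertices are thus the pairs in which $x$ is a vertex of $Q$ and $y_i\in\{x(S_i)/u_i,1\}$ for all $i$. The formulation is ideal exactly when $y$ is binary in all of them. □

For each $j$, one obtains a vertex of $Q$ by setting $x_j=\min\{u_i:j\in S_i\}$ and all other variables to zero. So, in an ideal formulation, *intersecting sets have equal capacities*. When this holds, we can scale each component of $G$ to obtain $u=\mathbf 1$.

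### 3.2. Obstructions and blocks

An *obstruction* is a critical set $C$ such that $0<|S_i\cap C|<\omega$ for some $i$.

A set $C\subseteq N$ is a *block* if its columns, after zero and repeated rows are deleted, form one of the following matrices up to permutation.

| Name | Matrix | $\omega$ |
|---|---|---|
| singleton | $(1)$ | $1$ |
| simplex | order $q\ge3$, with zeros on the diagonal and ones elsewhere | $q-1$ |
| ring | circulant of odd order $q\ge5$, with two consecutive ones per row | $2$ |
| web | circulant of order 7, with three consecutive ones per row | $3$ |
| Fano block | inner products, modulo 2, of the non-zero vectors in $\{0,1\}^3$ | $4$ |

A simplex of order three is a *triangle*. Each of these matrices is non-singular and has $\omega$ ones in every row and column.

The rows of $A$ that are non-zero on a block $C$ fall into $|C|$ *classes*, two rows being in the same class when they agree on $C$. The point $x^C=\chi^C/\omega$ has load 1 on every class. A *block sum* is a sum of points $x^C$, taken over a possibly empty family of blocks such that no $S_i$ meets two of them. All loads of a block sum are 0 or 1.

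For a class $B$, let $x^{C,B}$ be the point with support in $C$ that has load 0 on $B$ and load 1 on the other classes. For a Fano block, it takes the value $1/2$ on the three columns that are zero on $B$. For the other blocks, it is the incidence vector of a stable set. Unless $C$ is a singleton, each member of $C$ is in the support of some $x^{C,B}$.

**Lemma 2.** *The critical sets that are not obstructions are precisely the simplices, rings and webs.*

**Proof.** This is immediate for cliques, for odd holes, and for antiholes on seven nodes, whose maximal cliques all have size three. Consider a critical antihole on $2\omega+1\ge9$ nodes. In the complementary cycle, choose nodes at successive distances $3,3,3,2,\dots,2$. They form a maximal clique of size $\omega-1$ in the antihole. This clique equals $S_i\cap C$ for some $i$, so the antihole is an obstruction. □

### 3.3. The characterisation

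The following theorem is proved in Section 4.

**Theorem 1.** *If $u=\mathbf 1$ and there is no obstruction, then every vertex of $Q$ is a block sum.*

It yields our main result.

**Theorem 2.** *The formulation* (1) *is ideal if and only if intersecting sets have equal capacities and there is no obstruction.*

**Proof.** By Section 3.1, we may assume that $u=\mathbf 1$. If $C$ is an obstruction, the vertex $\chi^C/\omega$ has a fractional load. If there is none, all loads of all vertices are 0 or 1 by Theorem 1. Now apply Lemma 1. □

Suppose that the capacity condition holds. If every variable lies in at most two sets, there is no obstruction, since each member of a critical set $C$ already lies in $\omega\ge2$ sets with $|S_i\cap C|=\omega$. At the other extreme, if every variable has a fixed charge of its own, then every critical set is an obstruction. In that case (1) is ideal exactly when $A$ is perfect.

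**Example 1.** Let $u=\mathbf 1$, $S_1=\{1,2\}$, $S_2=\{1,3\}$ and $S_3=\{2,3\}$. Then $N$ is a triangle and (1) is ideal. Adding $S_4=\{1\}$ turns $N$ into an obstruction. Adding $S_5=\{1,2,3\}$ as well makes (1) ideal again. □

**Example 2.** Let $u=\mathbf 1$, and let $S_1,\dots,S_7$ be the complements of the lines of the Fano plane. Then $N$ is a Fano block and $G$ is complete. A set of points lies in no $S_i$ exactly when it contains a line, so the critical sets are the lines. Each $S_i$ meets each line in zero or two points, and so (1) is ideal. Note that $(1/4,\dots,1/4)$ is a vertex of $Q$, although $N$ is not critical. □

Together with Lemma 2, this shows that all five kinds of block are needed in Theorem 1.

### 3.4. Consequences for cutting planes

Each obstruction gives a cutting plane.

**Proposition 1.** *Let $u=\mathbf 1$, let $C$ be an obstruction, and let $s$ be a row for which $k=|S_s\cap C|$ satisfies $0<k<\omega$. Then*

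$$(\omega-k)\,x(C)+x(S_s\cap C)\le(\omega-k)\alpha+y_s\tag{3}$$

*is valid for $P$. It defines a facet of the face $F$ of $P$ on which $x_j=0$ for $j\notin C$ and $y_i=1$ for $i\ne s$.*

**Proof.** For validity, we may set the variables outside $C$ to zero. If $y_s=0$, the support of $x$ is a proper subset of $C$. Then $x$ is a convex combination of stable sets, and $x(C)\le\alpha$. If $y_s=1$, it suffices to check the stable sets, which clearly satisfy (3), and the point $\chi^C/\omega$, which satisfies it at equality.

The face $F$ has dimension $q+1$. Equality holds in (3) at each maximum stable set $I$ of $C$, with $y_s=|I\cap S_s|$. These $q$ points are affinely independent and have $x(C)=\alpha$. The point $\chi^C/\omega$ has $x(C)>\alpha$, so we have $q+1$ affinely independent points. Since (3) is strict when $x=0$, it defines a facet of $F$. □

**Example 1 (cont.).** With the sets $S_1,\dots,S_4$, inequality (3) is $2x_1+x_2+x_3\le1+y_4$. □

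**Theorem 3.** *Suppose that intersecting sets have equal capacities. If* (1) *is not ideal, then some facet-defining inequality of $P$ has two different positive coefficients on the $x$ variables. In particular, adding all valid inequalities of the form* (2) *to the relaxation does not yield $P$.*

**Proof.** Scale to $u=\mathbf 1$. By Theorem 2 there is an obstruction $C$, and its variables have all been scaled by the same factor. By Proposition 1, some facet-defining inequality of $P$ restricts on $F$ to a positive multiple of (3). Both $\omega-k$ and $\omega-k+1$ occur as coefficients in (3). □

Such a facet also exists if the optimality cuts are imposed before the convex hull is taken. One only has to redefine $F$ by setting $y_i=y_s$ when $S_i\subset S_s$, and $y_i=1$ for the other $i\ne s$.

We do not know whether the condition in Theorem 2 can be tested in polynomial time. This problem includes that of recognising perfect matrices, which is solved by [4].

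## 4. Proof of the classification

In this section $u=\mathbf 1$ and there is no obstruction. Thus every critical set is a block.

We take a minimal counterexample to Theorem 1. In Sections 4.1 and 4.2, we show that it contains many overlapping blocks of a special kind. In Sections 4.3 to 4.5, we show that these can only be triangles, and that the triangles force a Fano block.

### 4.1. A minimal counterexample

Let $x^*$ be a vertex of $Q$ that is not a block sum and has minimal support. Delete the variables outside its support, which creates no obstruction. Then $x^*>0$, and every vertex with a zero component is a block sum.

The graph $G$ is connected, since otherwise $x^*$ would be a sum of vertices supported on its components. Also, $N$ is not a block, since otherwise $x^*=x^N$.

Fix a set $T$ of $n$ linearly independent rows on which $x^*$ has load 1. A point is determined by its loads on $T$, and the columns of $A$ are linearly independent.

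From now on, *we identify each variable with its column, viewed as a set of rows*. So two columns are adjacent in $G$ when they meet. We write $R(C)$ for the union of the columns in $C$, and $d(v)=|v\cap T|$.

**Lemma 3.** *We have $x^*_v=1/d(v)$ for every column $v$. For each $t\in T$, there is a block sum $z^t$ with load $0$ on $t$ and load $1$ on the rest of $T$.*

**Proof.** Fix $v$, replace $x^*_v$ by zero, and write the resulting point as a convex combination of block sums with positive weights. None of these equals $x^*$, so each has load 0 on at least one row of $T$. The total slack of the point on $T$ is $d(v)x^*_v$, and hence $d(v)x^*_v\ge1$.

On the other hand, $\sum_vd(v)x^*_v=|T|=n$. So equality holds for every $v$, and each of the block sums has load 0 on exactly one row of $T$. Every row in $v\cap T$ has positive slack, and so occurs in this way. □

### 4.2. The width of a block

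Let $B$ be a class of a block $C$, and let $\beta=|B\cap T|$. Then

$$\beta x^*-\sum_{t\in B\cap T}z^t=x^C-x^{C,B},\tag{4}$$

because both sides have the same loads on $T$.

At a column $c\in C$ containing $B$, equation (4) reads $\beta/d(c)=1/\omega$. Since blocks are connected, $\beta$ is the same for all classes of $C$. We call it the *width* of $C$. Thus $d(c)=\omega\beta$ for all $c\in C$.

At a column $v\notin C$, equation (4) reads

$$\beta=\sum_{t\in B\cap T}d(v)\,z^t_v.\tag{5}$$

Each non-zero term on the right is the width of the block of $z^t$ that contains $v$.

Let $b$ be the least width of any block, including singletons. Call a block *narrow* if its width is $b$.

**Lemma 4.**

(a) *If $B$ is a class of a narrow block $C$, then no column outside $C$ contains $B\cap T$. Moreover, $n\ge2|C|$.*

(b) *Every width is a multiple of $b$.*

(c) *Let $C$ be a narrow block other than a singleton. Each $c\in C$ lies in at least two other narrow blocks $D$. These have the same $\omega$ as $C$. They can be chosen so that $|D\cap C|\le3$ if $C$ is a Fano block, and $D\cap C$ is stable otherwise.*

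(d) *Some narrow block is not a singleton.*

**Proof.** (a) Let $v\notin C$. By (5), exactly one $t\in B\cap T$ has $z^t_v>0$, and the block of $z^t$ containing $v$ is narrow. Since $z^t$ has load 0 on $t$, we have $t\notin v$. This also shows that every column lies in a narrow block.

The columns of $C$ contribute $1/b$ to the load of $x^*$ on each row of $R(C)$. Since $G$ is connected and $C\ne N$, we have $b\ge2$. Hence $n\ge b|C|\ge2|C|$, and every row of $T$ lies in a column outside $C$.

(b) By (5), it suffices to show that all blocks of all $z^t$ are narrow. Let $z^t_c>0$. By the proof of (a), we only need a narrow block $C$ with $t\in R(C)$ and $c\notin C$.

Take any narrow $C$ with $t\in R(C)$, and suppose that $c\in C$. Choose $v\notin C$ with $t\in v$, a class $B\subseteq c$, and $t'\in B\cap T$ with $z^{t'}_v>0$. The block of $z^{t'}$ containing $v$ is narrow and covers $t$. It does not contain $c$, because $t'\in c$.

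(c) Choose $B$ with $x^{C,B}_c>0$. On the columns of $C$, equation (4) says that $\sum_{t\in B\cap T}z^t$ agrees with $x^{C,B}$. Each non-zero $z^t_c$ equals $b/d(c)=1/\omega$, so there are $\omega x^{C,B}_c\ge2$ of them.

The corresponding blocks $D$ are narrow and have parameter $d(c)/b=\omega$. They meet $C$ only within the support of $x^{C,B}$, which contains no block with this parameter. Each therefore has a column outside $C$. Such a column occurs in just one of these $z^t$, so the blocks are distinct.

(d) Otherwise $d(v)=b$ for all $v$, and every block is a singleton. But $x^*$ is fractional, so there is a critical set. □

The next lemma describes some edges of $Q$ at the vertex $x^C$.

**Lemma 5.** *Let $C$ be narrow, and let $X$ be a non-empty set of fewer than $|C|$ columns outside $C$. Call two disjoint columns of $X$ tied if some class of $C$ meets both of them and no other column of $X$. Suppose that the ties connect $X$. Then there are $\lambda>0$ and a block sum $p$, with support in $C\cup X$, such that $p_v=\lambda$ for all $v\in X$. The load of $p$ on a row $i$ of a class $B$ is*

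$$1-\lambda\,(h_B-|S_i\cap X|),\qquad\text{where }h_B=\max_{i'\in B}|S_{i'}\cap X|.$$

**Proof.** Let $g=\chi^X-\sum_Bh_B(x^C-x^{C,B})$. The point $x^C+\lambda g$ has the stated loads, and it lies in $Q$ for small $\lambda>0$.

Consider the face of $Q$ on which the support lies in $C\cup X$ and all rows attaining the maxima $h_B$ have load 1. On this face, tied columns take equal values, and the values on $X$ determine those on $C$. The face is therefore an edge with direction $g$. Its other end is a block sum, since $C\cup X\ne N$ by Lemma 4(a). □

Suppose that $C$ is a narrow simplex, ring or web, and that $v\notin C$ meets $R(C)$. Take $X=\{v\}$. By Lemma 4(a), some row has load $1-\lambda$, so $\lambda=1$. As $C$ is critical, the rest of $p$ is a stable set of $C$, and it covers exactly the classes that $v$ misses. This gives the following *meeting rules*.

- If $C$ is a simplex, $v$ meets one class or all of them.
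- If $C$ is a web, $v$ meets one class, four consecutive classes or all seven.
- If $C$ is a ring or triangle, every *gap* of $v$ (maximal run of consecutive classes missed by $v$) has even size. So $v$ meets an odd number of classes.

### 4.3. Simplices, webs and Fano blocks

The next lemma applies to all simplices, whether narrow or not. Note that each column of a triangle is the sum of the other two modulo 2.

**Lemma 6.**

(a) *Any set of pairwise meeting columns with no common row contains a simplex.*

(b) *Two distinct simplices share at most one column.*

(c) *If $\{c,c',e\}$, $\{c,v,v'\}$ and $\{c',w,w'\}$ are distinct triangles, then the last two share a column.*

**Proof.** (a) A minimal such set is critical.

(b) Any two columns of a simplex $C$ have union $R(C)$. If $C$ and $D$ share two columns, then $Ax^C=Ax^D$, and so $C=D$.

(c) Suppose that the seven columns are distinct. We first show that $v$ meets $e$. If it does not, then $v'$ contains $c\cap e$, and $v'\setminus c=v\setminus c$ misses $e$. If $v'$ misses $c\cap c'$, the columns satisfy $v-v'=c'-e$ as real vectors, contradicting independence. Otherwise $\{v',c',e\}$ is a triangle, contradicting (b). By symmetry, each of $v,v',w,w'$ meets each of $c,c',e$.

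Next, $\{e,v,w\}$ is not a triangle, since we would then have $w'=w+c'=v+c=v'$ modulo 2. The same holds with $v'$ in place of $v$, or $w'$ in place of $w$.

As $v$ meets $c'$, it meets $w$, say. By (b) and the previous paragraph, $\{c,e,v,w\}$ contains no simplex, so it has a common row. This row is not in $c'$, and hence is in $w'$. Thus $v$ meets both $w$ and $w'$, and likewise so does $v'$.

The columns $e,v,v',w,w'$ now meet pairwise. They have no common row, because $e\subseteq c\cup c'$. By (a) and (b), they contain a triangle of the kind just excluded. □

**Lemma 7.** *No narrow block has $\omega\ge3$.*

**Proof.** Let $C$ be such a block. We begin with an observation about any narrow simplex $D$ with $D\cap C=\{c\}$. Let $V=D\setminus\{c\}$. The common rows of $V$ form the class $R(D)\setminus c$. Each $v\in V$ omits exactly $b$ rows of $c\cap T$, including at least one from each class of $C$ inside $c$. Hence:

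(∗) From a union of some but not all of the classes of $C$ inside $c$, the column $v$ omits fewer than $b$ rows of $T$. In particular, it meets each of those classes.

When we use a second such simplex $E$, through a column $c'$, we write $W=E\setminus\{c'\}$.

*Case 1: $C$ is a Fano block.* Its seven lines are triangles. No triangle meets $C$ in a single column $c$, since by Lemma 6(c) it would also share a column with each line avoiding $c$.

By Lemma 4(c), each $c\in C$ lies in another narrow block $D$ with $\omega=4$ and $|D\cap C|\le3$. If $D$ were a Fano block, one of its three lines through $c$ would meet $C$ only in $c$. So $D$ is a simplex, and $D\cap C=\{c\}$ by Lemma 6(b).

Take a line $\{c,c',e\}$, with simplices $D$ and $E$ through $c$ and $c'$. Since $c\cap c'$ has $2b$ rows of $T$, (∗) shows that the columns in $\{e\}\cup V\cup W$ meet pairwise. They have no common row. By Lemma 6(a) and (b), they contain a triangle that meets $C$ only in $e$, a contradiction.

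*Case 2: $C$ is a web.* Number the classes modulo 7, and let $a_i$ be the column consisting of classes $i-1,i,i+1$. No triangle contains $a_i$, since its width would be $3b/2$. For each $i$, choose a block $D_i\ni a_i$ as in Lemma 4(c). It is a simplex or a web. As 7 is odd, some $D_i$ and $D_{i+2}$ are of the same kind, say $D=D_0$ and $E=D_2$.

Suppose that both are simplices. The column $a_1$ has $2b$ rows of $T$ in $a_0$. So it meets at least two classes of $D$, and hence all of them. Thus $R(D)\setminus a_0$ meets class 2, and every column of $V$ meets $a_3$.

By (∗), any $w\in W$ meets $a_3$ and class 1. It therefore meets some $v\in V$. As no triangle contains $a_3$, the columns $v,w,a_3$ have a common row. This row lies in $R(D)\setminus a_0$, so $w$ meets every column of $V$. The columns in $\{a_1\}\cup V\cup W$ now meet pairwise and have no common row. By Lemma 6, they contain a triangle through $a_1$, a contradiction.

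Suppose instead that both are webs. Let $f$ and $f'$ be the two columns of $D$ disjoint from $a_0$. They cover $R(D)\setminus a_0$ and share $2b$ rows of $T$. Each of $a_1$ and $a_6$ meets at least two classes of $D$, and hence at least four. So $f\cup f'$ meets classes 2 and 5.

We claim that one of $f,f'$ is outside $C$ and meets at least two classes of $C$. If one of them is in $C$, the other has this property. If both are outside $C$ and the claim fails, we may assume that $f$ meets only class 2 and $f'$ only class 5. Then $f,a_2,a_0,a_5,f'$ form an odd hole, and a row of class 0 shows that it is an obstruction.

By the meeting rules, there is thus a column $f_0\notin C$ meeting exactly the classes $2,3,4,5$. Similarly, $E$ gives a column $f_2\notin C$ meeting exactly $4,5,6,0$. These two columns are disjoint, since otherwise they would form a triangle with $a_1$.

Apply Lemma 5 to $X=\{f_0,f_2\}$. A row of class 2 outside $f_0$ shows that $\lambda=1$. The part of $p$ in $C$ then has positive load on class 1 and on no other class, which is impossible.

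*Case 3: $C$ is a simplex.* By Cases 1 and 2, distinct columns $c,c'\in C$ lie in other narrow simplices $D$ and $E$. Since $c\cap c'$ has at least $2b$ rows of $T$, (∗) shows that the columns in $(C\setminus\{c,c'\})\cup V\cup W$ meet pairwise. They have no common row. By Lemma 6, they contain a triangle $\{e,v,w\}$ with $e\in C$, $v\in V$ and $w\in W$.

This triangle has width $\omega b/2$, so $\omega\ge4$ by Lemma 4(b). But then $c\cap c'\cap e$ has at least $2b$ rows of $T$. By (∗), one of them lies in both $v$ and $w$, a contradiction. □

### 4.4. Rings

Let $C$ be narrow with $\omega=2$. We picture it as an odd cycle whose nodes are the classes and whose edges are the columns. Any other block through a column of $C$, apart from a singleton, has width $2b/\omega'$ with $\omega'\ge2$. It is therefore a narrow ring or triangle.

**Lemma 8.** *Let $C$ be a narrow ring or triangle.*

(a) *If $D\ne C$ is an odd hole or triangle through $c\in C$, then both neighbours of $c$ in $D$ are outside $C$ and meet both classes of $C$ inside $c$.*

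(b) *There is no induced path $w_1,\dots,w_k$ of columns outside $C$, with $k\ge2$, in which $w_1$ meets a single class $B$, the column $w_k$ meets $R(C)$ but not $B$, and the others miss $R(C)$.*

**Proof.** (a) The two neighbours partition $c$. If one misses a class, the other contains it, and so belongs to $C$ by Lemma 4(a). The next column of $D$ then also contains a class of $C$, and continuing in this way gives $D=C$. So both neighbours meet both classes, which no other column of $C$ does.

(b) The class $B$ lies in a gap of $w_k$. The two paths of $C$ from $B$ to the classes bounding this gap have different parities. One of them forms an odd hole or triangle with $w_1,\dots,w_k$. This contradicts (a), since $w_1$ meets only one class. □

**Lemma 9.** *Every narrow ring has a column that lies in a triangle.*

**Proof.** Suppose that $C$ does not. Call a column outside $C$ *major* if it meets at least two classes, and hence at least three.

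*Claim 1. For any adjacent classes $B$ and $B'$, some major column meets $B'$ and misses $B$.*

Let $e=B\cup B'$, and let $c$ be the other column of $C$ containing $B$. By Lemma 4(c), $c$ lies in another narrow ring $D$. Deleting $c$ and its two neighbours from $D$ leaves a path $\Pi$, whose columns miss $c$ and cover $R(D)\setminus c$.

By Lemma 8(a), with $C$ and $D$ exchanged, $e$ meets both classes of $D$ inside $c$. It therefore meets a third, and so some column of $\Pi$ meets $B'$. By symmetry, some column of $\Pi$ meets the class on the other side of $c$, which is not $B'$.

Take a shortest subpath of $\Pi$ from a column meeting $B'$ to a column meeting another class. If it had two or more columns, they would be outside $C$ by Lemma 8(a), contradicting Lemma 8(b). So it is a single column $w$. If $w\notin C$, we are done. If $w\in C$, one of its neighbours in $D$ misses $c$, and this neighbour will do by Lemma 8(a).

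*Claim 2. Let $v$ and $w$ be disjoint major columns. A link is a path of $C$ from a class met only by $v$ to a class met only by $w$, whose inner classes meet neither. Every link has odd length.*

By Lemma 8(a), any hole that passes from $v$ to $w$ along a link is even.

Suppose first that no class meets both columns. Going round $C$, runs of classes met by $v$ alternate with runs met by $w$. The runs are separated by links, of lengths $\ell_1,\dots,\ell_{2r}$. Two links with no common end form a hole with $v$ and $w$, so they have the same parity.

Since gaps are even, the two links on either side of a run of $k$ classes have total length congruent to $k$ modulo 2. Some run of $v$ is odd, so we may assume that $\ell_1\not\equiv\ell_2$.

- If $r=1$, both runs have at least three classes, so the two links have no common end.
- If $r=2$, then $\ell_3\equiv\ell_1$ and $\ell_4\equiv\ell_2$. Both runs of $v$ are then odd, so $v$ meets an even number of classes.
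- If $r\ge3$, then $\ell_1\equiv\ell_4\equiv\ell_2$.

Each case is impossible, so some class $B$ meets both columns.

Given a link, one of the two columns of $C$ containing $B$ has no class on the link, since otherwise $v$ would meet only two classes. This column forms a hole with $v$, the link and $w$. So the link has odd length.

*Claim 3. Any non-empty family of pairwise disjoint major columns meets a common class.*

Otherwise their gaps cover all classes. Take a minimal cover $I_1,\dots,I_k$, in cyclic order. Let $O_j$ be the possibly empty overlap between the end of $I_j$ and the start of the next gap. It consists of the inner classes of a link between the two columns concerned, so $|O_j|$ is even by Claim 2. Then $|C|=\sum_j(|I_j|-|O_j|)$ is even, a contradiction.

Now choose a family $\mathcal F$ as in Claim 3 for which the set $K$ of common classes is smallest. By Claims 1 and 3, there are adjacent classes $B\notin K$ and $B'\in K$. Let $f\in\mathcal F$ miss $B$. By Claim 1, some major column $w$ meets $B$ and misses $B'$. It is disjoint from $f$, since otherwise $f$, $w$ and $B\cup B'$ would form a triangle.

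Let $v\in\mathcal F$ meet $w$. We show that $v$ meets every class that meets both $f$ and $w$. If not, then in $X=\{f,v,w\}$ the column $f$ is tied to $w$, and it is also tied to $v$ through $B'$. Lemma 5 gives a block sum with equal positive values on $X$. These values are at most $1/2$, as $v$ meets $w$. So $f$ lies in a block $D\subseteq C\cup X$ other than a singleton.

The neighbours of $f$ in $D$ belong to $C$, so $D$ is a ring or triangle. By Lemma 8(a), these two neighbours are disjoint and $f$ meets all four of their classes. Since $f$ is contained in their union, it meets exactly four classes, contradicting the meeting rules.

Finally, add $w$ to $\mathcal F$ and remove the columns that meet $w$. The new family contains $f$ and $w$, so its common classes all lie in $K\setminus\{B'\}$. This contradicts the choice of $\mathcal F$. □

**Lemma 10.** *There is no narrow ring.*

**Proof.** Let $D$ be one. By Lemma 9, there is a triangle $C=\{c_1,c_2,c_3\}$ with $c_1\in D$, and it is narrow. Let $B_k$ be the class of $C$ that misses $c_k$. By Lemma 4(c), $c_2$ lies in another narrow block $E$.

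Let $v,v'$ be the neighbours of $c_1$ in $D$, and let $w,w'$ be those of $c_2$ in $E$. By Lemma 8(a) and the meeting rules, all four are outside $C$ and meet all three classes. The columns of the path $\Pi=D\setminus\{c_1,v,v'\}$ miss $c_1$, and they cover $v\setminus c_1$ and $v'\setminus c_1$.

*Case 1: $E$ is a triangle.* Its class $w\cap w'=w\setminus c_2$ has a row $i$ in $B_2$. We may assume that $i\in v$.

We claim that $v\cap w\not\subseteq c_1$. This is clear if $v=w$, and it follows from Lemma 4(a), applied to $E$, if $v=w'$. Otherwise $\{v,w,c_2\}$ is not a triangle, by Lemma 6(b). Nor is $\{v,w,c_3\}$, because of row $i$. By Lemma 6, the columns $v,w,c_2,c_3$ have a common row, which lies in $B_1$. This proves the claim, and similarly $v\cap w'\not\subseteq c_1$.

The column $f\in\Pi$ containing $v\setminus c_1$ therefore meets $w$, $w'$ and $c_3$. These four columns have no common row, since $f\cap c_3\subseteq c_2$. By Lemma 6, we may assume that $\{c_3,f,w\}$ is a triangle. But a row of $w\cap B_3$ lies in neither $c_3$ nor $f$, a contradiction.

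*Case 2: $E$ is a ring.* Let $\Pi'=E\setminus\{c_2,w,w'\}$. Among the classes of $C$, the path $\Pi$ meets only $B_1$, and $\Pi'$ meets only $B_2$. By Lemma 8(b), $R(\Pi)$ and $R(\Pi')$ are disjoint.

We claim that $v$ meets $R(\Pi')$. We may assume that $v$ shares a row of $B_1$ with $w$, and that $v\ne w$. Then $\{v,w,c_3\}$ is not a triangle. Nor is $\{v,w,c_1\}$, by Lemma 8(a) applied to $D$. By Lemma 6, the columns $v,w,c_1,c_3$ have a common row. It lies in $w\setminus c_2\subseteq R(\Pi')$, as claimed. The same argument applies to $v'$.

There is thus an induced path from $v$ to $v'$ with interior in $\Pi'$. If its length is even, it forms an odd hole with $\Pi$. A row of $v\cap B_3$ shows that this hole is an obstruction.

If its length is odd, it forms an odd hole with $c_2$, and this hole must be a ring. Then $c_2\subseteq v\cup v'\subseteq c_2\cup R(\Pi')$. We also have $c_1\subseteq v\cup v'\subseteq c_1\cup R(\Pi)$. It follows that $v$ and $v'$ partition $c_1\cup c_2$. So $2(v+v')=c_1+c_2+c_3$ as real vectors, contradicting independence. □

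### 4.5. Triangles

**Proof of Theorem 1.** By Lemmas 4(d), 7 and 10, there is a narrow triangle $\{c,c',e\}$. By Lemma 4(c), there are two further triangles $\{c,v,v'\}$ and $\{c,w,w'\}$, and a further triangle through $c'$. By Lemma 6, we may assume that the last of these is $\{c',v,w\}$.

The seven distinct columns $c,c',e,v,v',w,w'$ are then the non-zero sums, modulo 2, of $c$, $c'$ and $v$. Each row of $A$ therefore acts on them as a linear functional modulo 2. Since the seven columns are linearly independent over the reals, all seven non-zero functionals occur.

The seven columns thus form a Fano block. Its width is $d(c)/4=b/2$, contradicting the definition of $b$. Hence no counterexample exists. □

It would be interesting to have a similar characterisation for the relaxation that includes the optimality cuts, in which intersecting sets need not have equal capacities.
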